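# Shuffled Arithmetic Sampling: Uniform Consistency and Its Pisot Exceptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Arithmetic sampling decodes $N$ sequences from a language model using one randomly shifted lattice of codes. Its sample means are consistent for each fixed reward and output length, but with a fixed vocabulary order, some rewards on long outputs gain almost nothing from $N$ samples over one. We ask whether shuffling the vocabulary independently at every prefix makes the method consistent uniformly over all rewards and lengths. The answer is number-theoretic. For every model whose logit spreads are bounded away from zero and infinity, the worst-case variance decays polynomially in $N$ at all temperatures outside a set of Hausdorff dimension zero. For finite-state models, uniform consistency fails exactly when the model is non-uniform and all its loop probabilities are powers of one Pisot number. Exactly five biased coins fail. For models with independent smooth noise at each prefix and at least three tokens, the worst-case variance is $N^{-1+o(1)}$.

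## 1 Introduction

Arithmetic sampling (Vilnis et al., 2023) lays out the outputs of a language model as subintervals of $[0,1)$ and decodes an evenly spaced set of points. The samples can be computed without communication, each has the correct distribution, and every prefix appears almost exactly as often as its probability prescribes.

These guarantees say little about what happens after the samples have separated, and most of a long output is generated after that point. All $N$ continuations are then read from the digits of a single random number. A reward that is sensitive to those digits can move all the samples together. Independent sampling has no such weakness, since it divides the variance of every reward by $N$.

The lattice is the source of the method's guarantees, so we leave it alone. The order of the vocabulary, however, is arbitrary. *If the order is randomized at every prefix, does the decoded text forget its code?*

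We show that it usually does, and that the exceptions are arithmetic. A source emitting independent tokens with probabilities $(1/3,2/3)$ is sampled with vanishing worst-case variance. A source whose two probabilities are in the golden ratio is not. Our main results are a polynomial rate at typical temperatures for models with arbitrary dependence on the context (Proposition 4), a complete classification of finite-state models (Proposition 5), and the optimal exponent for typical models (Proposition 6). Each holds for all rewards and lengths at once, including rewards chosen with full knowledge of the model and of $N$.

## 2 Related Work

The question connects language model decoding, randomized lattice rules, and the Fourier analysis of self-similar measures.

Vilnis et al. (2023) prove unbiasedness, consistency at fixed length, and variance reduction for certain step functions. Amballa et al. (2024) apply the method with a randomized vocabulary order. Li et al. (2026) apply it to test-time scaling and reinforcement learning, and observe that the joint law of two lattice samples lacks full support. We know of no earlier variance bound for the method that tends to zero uniformly over rewards and lengths.

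On a flat list of items, the same lattice is called systematic sampling. Its variance need not vanish for a bad ordering (Douc et al., 2005; Gerber et al., 2019), and Proposition 1 is an instance of this known effect. Douc et al. report that permuting the list removes the effect in simulations of their example. A decoder cannot permute complete sequences, but it can permute the children of each prefix. This is the nested scrambling of Owen (1995), applied to unequal splits. One can also give up the lattice. Stratified codes never do worse than independent ones but loosen the prefix counts, and dependent rounding keeps exact counts through additional random decisions (Crisan and Lyons, 2002; Gerber et al., 2019).

Erdős (1939) and Salem (1943) showed that Pisot numbers are the obstruction to Fourier decay of Bernoulli convolutions. Li and Sahlsten (2022), Brémont (2021), and Varjú and Yu (2022) extended this to self-similar measures. Solomyak (2021) proved power decay outside a zero-dimensional set of parameters by the Erdős–Kahane method. These are the closest mathematical results, and we borrow their renewal and counting arguments. For memoryless models they control the correlation of the output with one frequency of the code. An arbitrary reward involves all frequencies at once, so we need decay in operator norm. Our main new tools, Lemmas 3 and 6, supply that step.

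## 3 Background

### 3.1 Arithmetic sampling

A model on a finite vocabulary $V$, with $|V|\ge2$, assigns probabilities $p(v\mid w)$ to the tokens after each prefix $w$. We assume throughout that $p(v\mid w)\ge\eta$ for some $\eta>0$, and put $\lambda=1-\eta$. We write $P(w)$ for the probability of a prefix and $P$ for the law on infinite sequences.

Given an order on $V$ at each prefix, the codebook assigns to $w$ an interval $I_w=[o_w,o_w+P(w))$. This interval is divided among the prefixes $wv$ in the order attached to $w$. A code in $[0,1)$ decodes to the sequence whose intervals contain it. Arithmetic is exact.

**Definition 1 (Arithmetic sampling).** Draw $U$ uniformly from $[0,1)$ and decode the codes $U+i/N \bmod 1$, for $0\le i<N$, into sequences $X^i$. For a reward $f$, put $\hat f_N=\frac1N\sum_i f(X^i)$. We write $X=X^0$.

Vilnis et al. use a lattice of $N+1$ points with one point removed. Removing it changes the standard deviation by at most $2\sqrt{\operatorname{Var}f}/N$, which does not affect our asymptotic results.

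### 3.2 Worst-case variance

**Definition 2 (Uniform consistency).** Let
$$R_N=\sup_{L\ge1}\ \sup_{f:V^L\to\mathbb R}\frac{\operatorname{Var}\hat f_N}{\operatorname{Var}f},$$
where $f$ is non-constant. The sampler is *uniformly consistent* if $R_N\to0$.

By approximation, and by separating real and imaginary parts, the supremum is unchanged if it runs over all complex $f\in L^2(P)$. We always have $R_N\le1$. By Chebyshev's inequality, the samples miss a set of outputs of probability $p$ with probability at most $R_N/p$.

### 3.3 Pisot numbers

A *Pisot number* is a real algebraic integer $\theta>1$ whose other conjugates have modulus less than one. The integers $2,3,\dots$ are included. Write $|y|_{\mathbb Z}$ for the distance from $y$ to the nearest integer. Pisot's theorem says that if $\theta>1$, $y\ne0$ and $\sum_{i\ge0}|y\theta^i|_{\mathbb Z}^2<\infty$, then $\theta$ is a Pisot number (Bugeaud, 2012, Theorem 2.1).

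We write $e(y)=\exp(2\pi iy)$ and $e_\xi(y)=e(\xi y)$.

## 4 Method

### 4.1 Shuffling the codebook

**Proposition 1.** *If the orders are deterministic, then $R_N=1$ for every model and every $N$.*

*Proof.* The infinite sequence $X$ determines $U$. The reward $f(X)=\cos(2\pi NU)$ takes the same value on all $N$ samples. ∎

Conditioning on the order shows that one random order, used at every prefix, still gives $R_N\ge1/|V|!$.

**Definition 3 (Shuffled arithmetic sampling).** Attach an independent uniformly random order to each prefix, independently of $U$, and apply Definition 1 with this shared codebook.

From now on $R_N$ refers to this sampler.

**Remark.** A worker can look up the order at $w$ in shared randomness indexed by $w$, so no communication is needed. Each prefix still occurs $\lfloor NP(w)\rfloor$ or $\lceil NP(w)\rceil$ times. Given the orders, each sample has law $P$. In particular, $X$ is independent of the orders.

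### 4.2 What a sequence reveals about its code

Define the contraction $A:L^2[0,1]\to L^2(P)$ by $Ag=\mathbb E[g(U)\mid X]$. Its adjoint is $A^*f=\mathbb E[f(X)\mid U]$. A subscript $w$ refers to the model conditioned on the prefix $w$. If $M_ug(y)=\mathbb E\,g(o_u+P(u)y)$, then independence of the orders gives
$$(Ag)(ux)=(A_uM_ug)(x).\tag{1}$$

The quantity $\rho(\xi)=\|Ae_\xi\|^2$ measures how well the text predicts the phase of $\xi U$. Let $\chi_{w,v}(\xi)=\mathbb E\,e(\xi o)$, where $o$ is the total conditional probability of the tokens placed before $v$ at $w$. Then (1) gives
$$\rho_w(\xi)=\sum_v p(v\mid w)\,|\chi_{w,v}(\xi)|^2\,\rho_{wv}\big(\xi\, p(v\mid w)\big).\tag{2}$$

**Proposition 2.** $R_N\ge\max\{1/N,\rho(N)\}$.

*Proof.* Take a mean-zero reward supported on the extensions of a prefix of probability at most $1/N$. At most one sample has a nonzero reward, so the variance ratio is $1/N$.

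Next take $f=Ae_N$. The function $e_N$ is constant on the lattice, so $\mathbb E[\hat f_N\overline{e_N(U)}]=\rho(N)$. Since $e_N(U)$ has mean zero and modulus one, $\operatorname{Var}\hat f_N\ge\rho(N)^2$. Also $\operatorname{Var}f\le\rho(N)$. ∎

For $0<r\le1$, let $\mathcal C_r$ be the set of minimal prefixes with probability at most $r$. Every sequence has exactly one prefix $w\in\mathcal C_r$, and $\eta r<P(w)\le r$. Let $E_r$ be conditional expectation given this prefix, and put
$$\alpha(r)=\|(1-E_r)A\|.$$
This is the largest correlation between a function of the code and a reward that has mean zero given the prefix. It is nondecreasing in $r$.

**Proposition 3.** *For $0<r'\le\eta r$ and $r<1$,*
$$\sqrt{R_N}\le\frac1{\eta Nr'}+\sqrt{r+1/N}+\max_{w\in\mathcal C_r}\alpha_w\big(r'/P(w)\big).$$

*Proof.* Let $f$ have mean zero and norm one. Write $f=g+h$ with $g=E_{r'}f$. The prefix counts give
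$$|\hat g_N|\le\frac1N\sum_{w\in\mathcal C_{r'}}|g(w)|\le\frac1{\eta Nr'}.$$
For $h$, condition on $U$ and on the orders at all proper prefixes of words in $\mathcal C_r$. The samples fall into groups according to their prefix in $\mathcal C_r$. The groups are conditionally independent and have at most $Nr+1$ members. By Cauchy–Schwarz within each group, the expected conditional variance of $\hat h_N$ is at most $r+1/N$.

The conditional mean of each $h(X^i)$ has second moment
$$\sum_{w\in\mathcal C_r}P(w)\|A_w^*h(w\,\cdot)\|^2\le\max_{w\in\mathcal C_r}\alpha_w\big(r'/P(w)\big)^2.$$
The triangle inequality completes the proof. ∎

### 4.3 Consistency at typical temperatures

At temperature $T$, a model with logits $z_w(v)$ has $p(v\mid w)\propto\exp(z_w(v)/T)$.

**Proposition 4.** *Suppose that the spreads $\max_vz_w(v)-\min_vz_w(v)$ all lie in a fixed compact subset of $(0,\infty)$. For every temperature outside a set of Hausdorff dimension zero, there are $C,\gamma>0$ such that*
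$$R_N\le CN^{-\gamma}\qquad\text{for all }N.$$

The logits may depend on the whole prefix in any way. The proof is in Appendix B.

**Remark.** Top-$k$ sampling is covered by relabeling the retained tokens at each prefix, provided their spreads satisfy the hypothesis. An end-of-sequence token is covered by continuing with dummy tokens that the reward ignores.

### 4.4 Finite-state models

A *finite-state model* has a finite set of states, updated deterministically by each token, and $p(\cdot\mid w)$ depends only on the current state. We require that every state be reachable from every other. This includes $n$-gram models and, once the window is full, any model with a fixed context window. A *loop* is a word leading from a state back to itself. Its probability is computed starting from that state.

**Definition 4 (Pisot model).** A finite-state model is *Pisot* if there is a Pisot number $\theta$ such that every loop probability is an integer power of $\theta$. It is *uniform* if every $p(v\mid w)$ equals $1/|V|$.

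**Proposition 5.** *For a finite-state model the following are equivalent.*

1. $R_N\to0$.
2. $\rho(N)\to0$.
3. *The model is uniform or is not Pisot.*

Proposition 2 shows that (1) implies (2). The other two implications are proved in Appendices C and D.

**Example.** The memoryless model $(1/2,1/4,1/4)$ is not uniformly consistent, while $(1/2,1/3,1/6)$ is.

**Example.** A biased coin fails exactly when its probabilities are $(\theta^{-a},\theta^{-b})$ with $a<b$ coprime and $\theta$ Pisot. The smallest Pisot number is the real root of $x^3=x+1$ (Siegel, 1944). It arises from both $(a,b)=(2,3)$ and $(1,5)$. Since $\theta$ decreases in $a$ and in $b$, the only other candidates are $(1,2)$, $(1,3)$ and $(1,4)$, and all three give Pisot numbers. So exactly five biased coins fail, with larger probability approximately
$$0.570,\quad0.618,\quad0.682,\quad0.724,\quad0.755.$$
In particular, the exceptional set in Proposition 4 can be nonempty.

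### 4.5 Variance for typical models

Proposition 4 uses one generic parameter and gives a small exponent. If the probabilities are generic at every prefix, the exponent is the best that Proposition 2 allows.

**Proposition 6.** *Let $|V|\ge3$. Suppose that the vectors $p(\cdot\mid w)$ are drawn independently, with densities on the hyperplane $\sum_vp_v=1$ that share a Lipschitz constant and vanish unless $\min_vp_v\ge\eta$. Then almost surely the resulting model satisfies*
$$R_N=N^{-1+o(1)}.$$

The densities may be concentrated near any prescribed model whose probabilities are bounded below, and the worst reward is chosen after the model is drawn. The proof is in Appendix E.

## 5 Conclusion and Future Work

Shuffling the vocabulary at every prefix preserves the parallelism, unbiasedness and prefix counts of arithmetic sampling. At almost every temperature it also makes the method consistent uniformly over rewards and lengths. Among finite-state models, Pisot numbers are the only obstruction.

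The results are asymptotic, and the constants deteriorate as $\eta$ decreases, so they do not give useful numerical bounds for present vocabularies and batch sizes. We do not know the best exponent in Proposition 4. We also do not know what happens with one permutation per position, shared by all prefixes of that length.

# Appendix

Constants $C,c>0$ may change from line to line. In Lemmas 1–3, 5 and 6 they depend only on $\eta$ (note that $|V|\le1/\eta$). Elsewhere they may depend on the standing hypotheses.

Functions on $[0,1)$ are extended periodically. A bounded function on $\mathbb Z$ acts on them as a Fourier multiplier. We write $|g|_q$ for the $\ell^q$ norm of the Fourier coefficients of $g$, so $|g|_2=\|g\|$. The projections onto frequencies $|k|\le K$ and $|k|>K$ are $Q_{\le K}$ and $Q_{>K}$.

## A Scales and single decoding steps

Put $\Pi_r=E_{r/2}-E_r$ and $\nu(r)=\|\Pi_rA\|$. Rewards at scale $r$ mainly see frequencies near $1/r$.

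**Lemma 1.** *We have $\|Q_{\le K}A^*\Pi_r\|\le CKr$ and $\|Q_{>K}A^*\Pi_r\|\le C(Kr)^{-1/2}$. Consequently $\alpha(r)\le C\sup_{r'\le r}\nu(r')^{1/2}$.*

*Proof.* Let $f=\Pi_rf$ have norm one. Fix the orders and let $\varphi(y)$ be the reward decoded from $y$, so $\|\varphi\|=1$.

The function $\varphi$ has mean zero on each interval of a partition of mesh at most $r$. It therefore has a periodic primitive of norm at most $r$, and $\|Q_{\le K}\varphi\|\le2\pi Kr$. It is also constant on intervals of length at least $\eta r/2$, so $\|\varphi(\cdot+t)-\varphi\|^2\le Ct/r$ for $t\ge0$. For $|k|>K$, the average of $|e(kt)-1|^2$ over $0\le t\le1/K$ is at least one. Hence $\|Q_{>K}\varphi\|^2\le C/(Kr)$. Averaging over the orders proves the first two bounds.

Write $1-E_r=\sum_{n\ge0}\Pi_{r_n}$ with $r_n=2^{-n}r$. Let $Q_j$ project onto $2^{j-1}<|k|\le2^j$, and let $\nu^*=\sup_{r'\le r}\nu(r')$. Taking the geometric mean of $\nu^*$ and the bounds just proved gives
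$$\|Q_jA^*\Pi_{r_n}\|\le C\sqrt{\nu^*}\,\min\{2^jr_n,\,(2^jr_n)^{-1}\}^{1/4}.$$
The zero frequency does not contribute, so Schur's test gives the last claim. ∎

Now fix a prefix and write $p_v$ for its token probabilities. Put
$$\delta(\xi)=\max_v|\xi p_v|_{\mathbb Z}.$$
For integer $k$, write $kp_v=K_v(k)+\zeta_v(k)$, where $K_v(k)$ is a nearest integer. Call $k$ *resonant* if $\delta(k)\le\eta/4$. Each $K_v$ is at most $(1+1/\eta)$-to-one, and is injective on resonant integers. So the operator $W_ve_k=e_{K_v(k)}$ is bounded in each norm $|\cdot|_q$, and is isometric on functions with only resonant frequencies.

A uniform order can be drawn by choosing a uniform reference order and then rotating it cyclically so that a uniformly chosen token comes first. Let $o_v$ be the left endpoints in the reference order. Put
$$J_vh(y)=h(o_v+p_vy),\qquad m(k)=\frac1{|V|}\sum_v e(-ko_v).$$
Then $\sum_vp_v\|J_vh\|^2=\|h\|^2$. The one-step operator $M_v$ is the average of $J_vm$ over reference orders. By convexity, the norm bounds for $M_v$ below need only be proved for $J_vm$ with a fixed reference order. The operator $M_u$ in (1) is the composition of the one-step operators along $u$.

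**Lemma 2.** *With $c_1=8\eta^2$, we have $|m|^2\le1-2c_1\delta^2$. For $q\in\{2,4\}$, we have $|(J_v-W_v)h|_q\le C|\delta h|_q$.*

*Proof.* We have
$$1-|m(k)|^2=\frac1{2|V|^2}\sum_{v,v'}|e(ko_v)-e(ko_{v'})|^2.$$
Keep the two terms formed by a token attaining $\delta(k)$ and its cyclic successor, and use $|e(y)-1|\ge4|y|_{\mathbb Z}$. This gives the first claim.

For the second we use a power series, as in Duffin and Eachus (1942):
$$J_ve_k(y)=e(ko_v)\sum_{n\ge0}\frac{(2\pi i\zeta_v(k))^n}{n!}\,y^n\,e_{K_v(k)}(y).$$
Multiplication by $y$ on $[0,1)$ convolves Fourier coefficients with the sequence equal to $1/2$ at zero and $i/(2\pi j)$ at $j\neq0$. This is bounded on $\ell^q$ for $1<q<\infty$, by M. Riesz's theorem on the discrete Hilbert transform. Since $|\zeta_v|^n\le\delta$ for $n\ge1$ and $|e(ko_v)-1|\le C\delta(k)$, summing the series proves the claim. ∎

## B Typical temperatures

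The first lemma converts power decay of $\rho$ into power decay of an operator norm.

**Lemma 3.** *For each $\varepsilon>0$ there is $\kappa=\kappa(\varepsilon,\eta)>0$ such that every $f$ depending on the first $L$ tokens satisfies*
$$\|Q_{>K}A^*f\|^2\le\Big(\exp(\varepsilon L)\sup_{k\in\mathbb Z,\,|k|>K}\rho(k)\Big)^{\kappa}\|f\|^2.$$

*Proof.* Consider the analytic family
$$\mathcal T_zg=\big(J_v\,m\exp((c_1-z)\delta^2)\,g\big)_{v\in V},\qquad 0\le\operatorname{Re}z\le a,$$
with target norms $(\sum_vp_v|\cdot|_q^q)^{1/q}$. By Lemma 2 the multiplier has modulus at most $\exp(-\delta^2\operatorname{Re}z)$. So the family is uniformly bounded, and on $\operatorname{Re}z=0$ it is a contraction for $q=2$.

On $\operatorname{Re}z=a$, write $J_v=W_v+(J_v-W_v)$ and separate the resonant frequencies. For $q=4$ the norm is at most
$$1+C\exp(-a\eta^2/16)+Ca^{-1/2}.$$
Choose $a>c_1$ so that this is at most $\exp(\varepsilon/4)$.

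Stein's interpolation theorem (Stein, 1956) says that bounds $B_0$ for $q=2$ and $B_1$ for $q=4$ on the two edges give the bound $B_0^{1-t}B_1^t$ at $z=ta$, for $1/q=1/2-t/4$. Taking $t=c_1/a$, we obtain $q>2$ such that
$$\Big(\sum_vp_v|M_vg|_q^q\Big)^{1/q}\le\exp\big(\varepsilon(\tfrac12-\tfrac1q)\big)\,|g|_q.$$

Iterate this $L$ times. The zeroth Fourier coefficient of $M_ug$ is $\mathbb E[g(U)\mid X_{\le L}=u]$. Let $q'<2$ be the dual exponent. Duality and $\|f\|_{L^{q'}}\le\|f\|$ give
$$|A^*f|_{q'}\le\exp\big(\varepsilon L(\tfrac12-\tfrac1q)\big)\|f\|.$$
The $k$th Fourier coefficient of $A^*f$ has modulus at most $\rho(k)^{1/2}\|f\|$. Hence
$$\|Q_{>K}A^*f\|^2\le|A^*f|_{q'}^{q'}\,\sup_{|k|>K}\big(\rho(k)^{1/2}\|f\|\big)^{2-q'}.$$
The claim follows with $\kappa=1-q'/2=q'(1/2-1/q)$. ∎

Next we adapt the Erdős–Kahane count to a model with no stationarity. Put $\beta=1/T$.

**Lemma 4.** *Under the hypothesis of Proposition 4, for every $\beta$ outside a set of Hausdorff dimension zero there is $\gamma>0$ such that $\rho_w(k)\le|k|^{-\gamma}$ whenever $|k|$ is large and $|w|\le\gamma\log|k|$.*

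*Proof.* It suffices to treat $\beta$ in a compact interval of $(0,\infty)$, where $\eta$ can be chosen uniformly. Let $R$ be a large power of two, let $\xi\in[R,2R]$, and let $n=\lceil\log(2R)/\eta\rceil+1$. Along $x\in V^n$ put
$$Y_t=\xi P_\beta(x_{\le t}),\qquad y_{t,v}=Y_t\,p_\beta(v\mid x_{\le t}),\qquad\delta_t=\max_v|y_{t,v}|_{\mathbb Z}.$$

*Decay along a random path.* Suppose $v$ attains $\delta_t$. With conditional probability at least $\eta$, the next token differs from $v$. In that case its offset equals each of $0$ and $p_\beta(v\mid x_{\le t})$ with probability at least $\eta^2$. The factor $\chi_t=\chi_{X_{\le t},X_{t+1}}(Y_t)$ therefore satisfies $\mathbb E[|\chi_t|^2\mid X_{\le t}]\le\exp(-c\delta_t^2)$. Together with (2), this gives
$$\rho(\xi)\le\mathbb E\prod_{t<n}|\chi_t|^2,\qquad\mathbb E\prod_{t<n}|\chi_t|^2\exp(c\delta_t^2)\le1.\tag{3}$$

*Stability along a fixed path.* Suppose two parameter pairs $(\beta,\xi)$ and $(\beta',\xi')$ have $Y_t,Y_t'\ge1$ and $\max_v|y_{t,v}-y'_{t,v}|\le h\le1$. The logarithms of corresponding entries differ by at most $Ch/Y_t$. The log-ratio of the largest and smallest entries is $\beta$ times the logit spread. Hence
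$$|\beta-\beta'|\le Ch/Y_t.\tag{4}$$
For $t\ge1$ we have $y_{t-1,v}=Y_t\exp\big(\beta(z_{x_{<t}}(v)-z_{x_{<t}}(x_t))\big)$. It follows that
$$\max_v|y_{t-1,v}-y'_{t-1,v}|\le C_0h.\tag{5}$$

*Counting.* Fix $\delta_*>0$ with $2(C_0+1)\delta_*<1$. Call $t<n$ *loud* if $\delta_t>\delta_*$. Call $\beta$ *bad for $x$* if some $\xi\in[R,2R]$ produces at most $\varepsilon\log R$ loud times.

Fix the set of loud times and the last time $t_*<n$ with $Y_{t_*}\ge1$. Let $\mathbf K_t$ be the vector of nearest integers to $(y_{t,v})_v$. Since $Y_{t_*}<1/\eta$, there are at most $C$ choices of $\mathbf K_{t_*}$. Given $\mathbf K_t$, inequality (5) leaves at most $C$ choices of $\mathbf K_{t-1}$, and at most one if neither $t$ nor $t-1$ is loud. By (4), $\mathbf K_0$ confines $\beta$ to an interval of length $C/R$.

Partition the parameter interval into cells of length $1/R$. The set of $\beta$ that are bad for $x$ meets at most
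$$n\,C^{1+2\varepsilon\log R}\sum_{j\le\varepsilon\log R}\binom nj$$
cells. Given $d>0$, choose $\varepsilon$ so that this is at most $R^d$ for large $R$.

*Averaging over paths.* We have $|\partial_\beta\log P_\beta(x)|\le Cn$. Comparison with a grid of mesh $1/n$ gives $\sum_x\sup_\beta P_\beta(x)\le Cn$. Thus
$$\sum_{\text{cells }I}\ \sup_{\beta\in I}P_\beta(\beta\text{ is bad for }X)\le CnR^d,$$
and the summand exceeds $R^{-d}$ on at most $CnR^{2d}$ cells. Discard these cells. Do the same for the model conditioned on each $w$ with $|V|^{|w|}\le R^d$. For large $R$, at most $R^{4d}$ cells are discarded in total.

The parameters discarded for infinitely many $R$ form a set of dimension at most $4d$. For any other $\beta$ and all large $R$, (3) gives
$$\rho_w(\xi)\le R^{-d}+R^{-c\delta_*^2\varepsilon}$$
for all these $w$ and all $\xi\in[R,2R]$. Since $\rho_w$ is even, the conclusion holds for such $\beta$. The set where it fails thus has dimension at most $4d$ for every $d>0$. ∎

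**Proof of Proposition 4.** Take $\beta$ and $\gamma$ as in Lemma 4. Let $r$ be small and $|w|\le(\gamma/2)\log(1/r)$. Functions in the range of $\Pi_r$ depend on at most $2\log(1/r)/\eta$ tokens. Lemmas 1 and 3, with $K=r^{-1/2}$ and $\varepsilon=\gamma\eta/8$, give
$$\nu_w(r)^2\le Cr+r^{\kappa\gamma/4}.$$
The condition on $w$ persists as $r$ decreases. So Lemma 1 gives $\alpha_w(r)\le Cr^{\gamma'}$ for some $\gamma'>0$.

Apply Proposition 3 with $r'=N^{-1/2}$ and $r=N^{-b}$. If $b>0$ is small and $N$ is large, every $w\in\mathcal C_r$ has $|w|\le(\gamma/8)\log N$ and $r'/P(w)\le N^{-1/4}$. All three terms then decay polynomially in $N$. The map $\beta\mapsto1/\beta$ preserves Hausdorff dimension. ∎

## C Finite-state models: (3) implies (1)

Pisot's theorem concerns a sum of squared rounding errors. To use it, we must follow frequencies through many decoding steps with an error that is quadratic in $\delta$. Lemma 2 gives only a linear error, but the linear terms cancel when summed over the children.

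**Lemma 5.** *In the setting of Lemma 2, let $F_v:\mathbb Z\to[0,1]$. Put $\tilde F_v=F_v\circ K_v$, $\bar F=\sum_vp_v\tilde F_v$ and $\omega^2=\sum_vp_v(\tilde F_v-\bar F)^2$. Then*
$$\Big|\sum_vp_v\langle J_vh,F_vJ_vh\rangle-\langle h,\bar Fh\rangle\Big|\le C\|\delta h\|\big(\|\delta h\|+\|\omega h\|\big).$$

*Proof.* Work in the direct sum of $|V|$ copies of $L^2$, weighted by $p_v$. Write $J=(J_v)$, $W=(W_v)$, $D=J-W$ and $F=\bigoplus F_v$. Then $J$ is an isometry and $\|Dh\|\le C\|\delta h\|$. Since $F_vW_v=W_v\tilde F_v$, we have
$$\|(FW-W\bar F)h\|\le C\|\omega h\|,\qquad\|(FJ-J\bar F)h\|\le C(\|\delta h\|+\|\omega h\|).\tag{6}$$

We must bound $\mathcal B(h,h)$ for the Hermitian form $\mathcal B(h,h')=\langle Jh,(FJ-J\bar F)h'\rangle$. Split $h=h_0+h_1$ into its resonant and non-resonant parts. Since $\|h_1\|\le(4/\eta)\|\delta h\|$, (6) gives the required bound for $\mathcal B(h_1,h_0)$ and $\mathcal B(h_1,h_1)$. We may therefore assume $h=h_0$.

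Then $\langle Wh,FWh\rangle=\langle h,\bar Fh\rangle$. Expanding $J=W+D$ and using (6) gives
$$\mathcal B(h,h)=2\operatorname{Re}\langle Dh,W\bar Fh\rangle+O\big(\|\delta h\|^2+\|\delta h\|\|\omega h\|\big).$$
Put $\Gamma(k,l)=\langle De_k,We_l\rangle$ for resonant $k,l$. Since $\|Je_k\|=\|We_k\|=1$, we have $2\operatorname{Re}\Gamma(k,k)=-\|De_k\|^2=O(\delta(k)^2)$. This controls the diagonal terms, because $\bar F$ is real.

For $k\ne l$ we have $\langle We_k,We_l\rangle=0$, and integration gives
$$\Gamma(k,l)=\sum_v\frac{e(k(o_v+p_v))-e(ko_v)}{2\pi i\,\big(k-l+\zeta_v(l)/p_v\big)}.$$
The numerators are $O(\delta(k))$, and they telescope to zero because $k$ is an integer. So we may subtract the same sum with denominators $2\pi i(k-l)$. As $|\zeta_v(l)/p_v|\le1/4$, this gives
$$|\Gamma(k,l)|\le C\,\frac{\delta(k)\delta(l)}{(k-l)^2}.$$
By Schur's test the off-diagonal terms contribute $O(\|\delta h\|^2)$. ∎

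**Lemma 6.** *Let $\tau$ be the length of the prefix of $X$ in $\mathcal C_r$, and put*
$$G(k)=\mathbb E\min\Big\{1,\ \sum_{t=1}^{\tau}|kP(X_{\le t})|_{\mathbb Z}^2\Big\}.$$
*Then $\sum_{u\in\mathcal C_r}P(u)\|M_ug\|^2\le\langle g,(1-c_2G^2)g\rangle$, where $c_2>0$ depends only on $\eta$.*

*Proof.* Let $w$ be a prefix of a word in $\mathcal C_r$, and let $x$ be a continuation that reaches $\mathcal C_r$ after $\tau_w(x)$ steps. Define
$$S_w(k,x)=\sum_{t<\tau_w(x)}(1+\lambda^t)\,\delta_{wx_{\le t}}\big(kP(x_{\le t}\mid w)\big)^2,\qquad F_w(k)=\big(\mathbb E_w\min\{1,S_w(k,X)\}\big)^2.$$
Then $F_w=0$ for $w\in\mathcal C_r$, and $F_\varnothing\ge G^2$.

Fix such a $w$ outside $\mathcal C_r$, and write $\delta=\delta_w(k)$. Put $d_t=\delta_{wvx_{\le t}}(kp_vP(x_{\le t}\mid wv))$, so that
$$S_w(k,vx)=2\delta^2+\sum_t(1+\lambda^{t+1})d_t^2.$$
Replacing $kp_v$ by $K_v(k)$ changes $d_t$ to a number $d_t'\ge d_t-\delta\lambda^t$. Using $d_t'^2\ge2d_td_t'-d_t^2$ and $4\delta d_t\le\eta d_t^2+4\delta^2/\eta$, we get
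$$(1+\lambda^t)d_t'^2\ge(1+\lambda^t)d_t^2-4\lambda^t\delta d_t\ge(1+\lambda^{t+1})d_t^2-4\lambda^t\delta^2/\eta.$$
Summing over $t$ gives $S_w(k,vx)\le S_{wv}(K_v(k),x)+C\delta^2$.

Use the notation of Lemma 5 for the multipliers $F_{wv}$. The last inequality yields
$$F_w\le\Big(\sum_vp_v\tilde F_v^{1/2}\Big)^2+C\delta^2\le\bar F-\omega^2/4+C\delta^2.$$
The second step holds because squaring is 2-Lipschitz on $[0,1]$, so the variance of $\tilde F_v^{1/2}$ is at least $\omega^2/4$. Lemma 5 and the inequality $Cab\le C^2a^2+b^2/4$ now give
$$\sum_vp_v\langle J_vh,F_{wv}J_vh\rangle\ge\langle h,(F_w-C_1\delta^2)h\rangle.$$

Take $h=mg$ and $c_2=\min\{1/2,c_1/C_1\}$. By Lemma 2,
$$|m|^2(1-c_2F_w+c_2C_1\delta^2)\le1-c_2F_w.$$
Averaging over reference orders, we conclude that
$$\sum_vp_v\langle M_vg,(1-c_2F_{wv})M_vg\rangle\le\langle g,(1-c_2F_w)g\rangle.$$
Iterating from the root down to $\mathcal C_r$ proves the lemma. ∎

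The next lemma follows the renewal arguments of Li and Sahlsten (2022) and Varjú and Yu (2022).

**Lemma 7.** *If a finite-state model is not Pisot, there is $c_0>0$ such that for every starting state and every $K\ge1$,*
$$\liminf_{\xi\to\infty}\ \mathbb E\min\Big\{1,\sum_{t\ge1:\ \xi P(X_{\le t})>K}|\xi P(X_{\le t})|_{\mathbb Z}^2\Big\}\ge c_0.$$

*Proof.* At the successive returns to the starting state, $-\log P(X_{\le t})$ is a random walk with positive i.i.d. increments of finite mean. We use the two cases of the renewal theorem (Feller, 1971, Chapter XI).

If the increments lie in no discrete subgroup of $\mathbb R$, the overshoot of the walk over a high level converges in law to an absolutely continuous variable $Z$. Fix $K'$. At the first return with $\xi P(X_{\le t})<K'$, this quantity converges in law to $K'\exp(-Z)$ as $\xi\to\infty$. As $K'\to\infty$, the variable $K'\exp(-Z)$ tends to infinity in probability and becomes uniform modulo one, by the Riemann–Lebesgue lemma. So with probability approaching $1/2$, the sum contains a term exceeding $1/16$. The limit inferior is at least $1/32$.

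Otherwise the increments generate $(\log\theta)\mathbb Z$ for some $\theta>1$. Every loop can be inserted into a loop at the starting state, so all loop probabilities are powers of $\theta$. Hence $\theta$ is not Pisot. The probability that the walk visits $n\log\theta$ has a positive limit, so it is at least some $\pi_0>0$ for all $n\ge n_0\ge1$.

Write $\xi=y\theta^j$ with $y\in[1,\theta]$, and choose $i_0$ with $\theta^{i_0}>K$. By Pisot's theorem,
$$\sum_{i=i_0}^{j-n_0}|y\theta^i|_{\mathbb Z}^2\longrightarrow\infty\qquad(j\to\infty).$$
The divergence is uniform in $y$, since the sums are continuous and increasing on a compact interval. Each term is at most $1/4$, so for large $\xi$ we can select terms whose total lies in $[1/2,1]$. Each selected term occurs along the path with probability at least $\pi_0$. The expectation is therefore at least $\pi_0/2$.

Neither bound depends on $K$, and there are finitely many states. ∎

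**Proof that (3) implies (1).** For the uniform model, each fixed code decodes to independent uniform tokens, so $\alpha_w=0$.

Now suppose that the model is not Pisot. The norm $\nu_w$ depends only on the state after $w$. Put $\nu_\infty=\limsup_{r\to0}\max_w\nu_w(r)$. Fix $\varepsilon>0$ and $B>1$, and choose $r_0<1$ such that $\nu_w(r)\le\nu_\infty+\varepsilon$ for all $w$ and all $r\le r_0$.

For small $r$, put $r_1=r/(\eta r_0)$. Every $u\in\mathcal C_{r_1}$ has $r/P(u)<r_0$. For any starting state, (1) gives
$$\|\Pi_rAg\|^2=\sum_{u\in\mathcal C_{r_1}}P(u)\,\|\Pi_{r/P(u)}A_uM_ug\|^2\le(\nu_\infty+\varepsilon)^2\sum_{u\in\mathcal C_{r_1}}P(u)\|M_ug\|^2.$$

Suppose $g$ has frequencies only in $1/(Br)<|k|\le B/r$. Put $K=B/(\eta r_0)$, so $|k|r_1\le K$. Every time $t$ with $|k|P(X_{\le t})>K$ then occurs before the path reaches $\mathcal C_{r_1}$. By Lemma 7, the function $G$ of Lemma 6 is at least $c_0/2$ on this band once $r$ is small. By Lemma 1, the frequencies outside the band contribute at most $CB^{-1/2}$ to $\nu(r)$. Therefore
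$$\nu_\infty\le(\nu_\infty+\varepsilon)\sqrt{1-c_2c_0^2/4}+CB^{-1/2}.$$
Letting $\varepsilon\to0$ and $B\to\infty$ gives $\nu_\infty=0$. By Lemma 1, $\max_w\alpha_w(r)\to0$.

In both cases, apply Proposition 3 and let $N\to\infty$, then $r'\to0$, then $r\to0$. ∎

## D Finite-state models: (2) implies (3)

Suppose that the model is Pisot and non-uniform, and that $\rho(N)\to0$. We construct a function of the code that detects when the code is near the left endpoint of its interval. Near such an endpoint the decoded tokens are uniformly distributed, which the text reveals.

*Endpoints.* Choose a word leading to each state $s$ and let $h(s)$ be its probability, with $h=1$ at the initial state. Appending a return path shows that every word leading to $s$ has probability in $h(s)\theta^{\mathbb Z}$. So $h(s)p(v\mid s)=\theta^{n(s,v)}h(sv)$ for integers $n(s,v)$, where $sv$ is the next state.

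Summing over $v$ shows that $h$ is a positive fixed vector of an irreducible nonnegative matrix over $\mathbb Q(\theta)$. By the Perron–Frobenius theorem its fixed space is one-dimensional, so $h(s)\in\mathbb Q(\theta)$. Choose a positive integer $b$ with $bh(s)\in\mathbb Z[\theta]$ for all $s$.

For $i\ge0$ the trace of $b\theta^ih(s)$ is an integer, and its other conjugates decay exponentially in $i$. Hence $|b\theta^iP(u)|_{\mathbb Z}\le C(\theta^iP(u))^{-c}$ for all $i$ and $u$. The endpoint $o_w$ is a sum of probabilities of siblings of prefixes of $w$. At depth $t$ there are at most $|V|$ of them, each at least $\eta P(w)\lambda^{t-|w|}$. Summing a geometric series gives
$$|b\theta^io_w|_{\mathbb Z}\le C(\theta^iP(w))^{-c}.$$
Put $d=1/(8\theta+8)$. We can therefore fix $B$ such that
$$|b\theta^io_w|_{\mathbb Z}\le d/2\qquad\text{for all large }n,\ i\ge n,\ w\in\mathcal C_{B\theta^{-n}}.\tag{7}$$

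*A test function.* Let $\psi:\mathbb R/\mathbb Z\to[0,1]$ be continuous, equal to one where $|y|_{\mathbb Z}\le d$ and to zero where $|y|_{\mathbb Z}\ge2d$. For an integer $j$, put
$$\Psi(y)=\prod_{i=0}^{j-1}\psi(\theta^iy),\qquad g_n(y)=\Psi(b\theta^ny).$$
Each component of $\{|\theta^iy|_{\mathbb Z}<2d\}$ meets at most one component of $\{|\theta^{i+1}y|_{\mathbb Z}<2d\}$, because $4d\theta<1-4d$. So the mean value $\bar\Psi$ of $\Psi$ on $\mathbb R$ is at most $\theta^{1-j}$.

We have $\|Ae_\xi\|\to0$ as $|\xi|\to\infty$ through the reals. Indeed, write $e_\xi=e_ke_y$ with $k\in\mathbb Z$ and $y\in[0,1]$. The functions $e_y$ form a compact subset of $L^2[0,1]$, so their Fourier series converge in $L^2$ uniformly in $y$, and the integer case applies to each term.

Since $\Psi$ is a uniform limit of finite linear combinations of exponentials, it follows that $\|Ag_n-\bar\Psi\|\to0$. Thus for any events $\mathcal F_n$ determined by $X$,
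$$\mathbb E[g_n(U)\mathbf 1_{\mathcal F_n}]\le\theta^{1-j}P(\mathcal F_n)+o(1).\tag{8}$$

*A correlated event.* Let $w$ be the prefix of $X$ in $\mathcal C_{B\theta^{-n}}$, and put $U'=(U-o_w)/P(w)$. Then $U'$ is uniform, and $U'$, $w$ and the orders are independent. Put $\tau=d\theta^{-j}/(2bB)$, and let $L$ be the largest integer with $\eta^L\ge\tau$.

If $U'<\tau$, then $g_n(U)=1$ by (7). In that case each of the next $L$ tokens is also first in its order. So, given $w$ and $U'<\tau$, these tokens are independent and uniform.

Let $\mathcal F_n$ be the event that the $L$ tokens $x$ following $w$ satisfy $|V|^LP(x\mid w)\le\varepsilon$. Then $P(\mathcal F_n)\le\varepsilon$. Under uniform tokens, $|V|^LP(x\mid w)$ is a nonnegative martingale in $L$. A transition whose probability differs from $1/|V|$ occurs infinitely often, so the martingale can only converge to zero. Since $L\to\infty$ with $j$, for large $j$ we have $\Pr(\mathcal F_n\mid U'<\tau)\ge1/2$ for all large $n$.

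Now (8) gives $\tau/2\le\theta^{1-j}\varepsilon$, that is, $d/(4bB)\le\theta\varepsilon$. This is false for small $\varepsilon$. ∎

## E Typical models

**Proof of Proposition 6.** The lower bound is Proposition 2. For $\xi>0$, put $Z_w(\xi)=\xi\rho_w(\xi)$.

*A deterministic bound.* Fix the model, a reward $f$ of norm one, and $N\ge2$. Consider the contribution to $\hat f_N$ of the codes in $I_w$. Let $y_w$ be its conditional mean given $U$ and the orders at proper prefixes of $w$, minus its unconditional mean.

As a function of the uniform variable $U-o_w \bmod 1$, the variable $y_w$ has frequencies $jN$ with $j\neq0$. Its Fourier coefficients are $P(w)\langle A_w^*f(w\,\cdot),e_{jNP(w)}\rangle$. Hence
$$\mathbb E y_w^2\le\frac2N\,P(w)\|f(w\,\cdot)\|^2H_w,\qquad H_w=\sum_{j\ge1}\frac{Z_w(jNP(w))}j.$$

Reveal $U$, and then the orders at prefixes with $P(w)>1/N$, parents before children. The martingale increments of $\hat f_N$ are $y_\varnothing$ and the differences $\sum_vy_{wv}-y_w$. Each difference has second moment at most $|V|\sum_v\mathbb Ey_{wv}^2$.

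Every interval of $\mathcal C_{1/N}$ contains at most one code. So after this process the samples are conditionally independent, and the expected remaining variance is at most $1/N$. All prefixes involved have length at most $C\log N$, and $\sum_{|w|=t}P(w)\|f(w\,\cdot)\|^2=1$ for each $t$. Therefore
$$NR_N\le1+C\log N\max_{w:\,P(w)>\eta/N}H_w.\tag{9}$$

*Moments over the model.* From here on, expectations are over the random model. We have $Z_w(\xi)\le\xi$, and (2) becomes
$$Z_w(\xi)=\sum_v|\chi_{w,v}(\xi)|^2\,Z_{wv}\big(\xi\,p(v\mid w)\big).\tag{10}$$
The set of tokens placed before $v$ equals $S\subseteq V\setminus\{v\}$ with probability $\pi(S)=|V|^{-1}\binom{|V|-1}{|S|}^{-1}$. For distinct such sets $S,S'$, integration by parts against the Lipschitz density gives
$$\big|\mathbb E\,e\big(\xi\,(p(S\mid w)-p(S'\mid w))\big)\big|\le C/\xi.$$
Since $|V|\ge3$,
$$\sum_v\mathbb E|\chi_{w,v}(\xi)|^2\le\frac1{|V|}\sum_{i=0}^{|V|-1}\binom{|V|-1}i^{-1}+\frac C\xi\le\frac56+\frac C\xi.$$
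Choose $K$ so that this is at most $0.9$ for $\xi>K$, and choose $\kappa>0$ with $\eta^\kappa=0.9$. Given $p(\cdot\mid w)$, the subtrees in (10) are independent. Induction over the ranges $\xi\le K\lambda^{-i}$ gives
$$\mathbb EZ_w(\xi)\le K(K/\xi)^\kappa.$$

All integer moments of $Z_w(\xi)$ are bounded uniformly in $w$ and $\xi$, by the usual recursion for multiplicative cascades (Kahane and Peyrière, 1976). Indeed, expand the $n$th power of (10) for $\xi>K$. The pure terms have total expected coefficient at most $0.9$, because $|\chi|\le1$. The mixed terms factor into lower moments, so their total is at most a constant $C_n$. The same induction gives $\mathbb EZ_w(\xi)^n\le\max\{K^n,10C_n\}$.

*Conclusion.* The prefixes in (9) lie in a deterministic set of size at most $N^C$. For each of them, condition on $P(w)$, which is independent of the function $Z_w$. Split $H_w$ at $j=N^a$. The first part has $L^n$ norm $O(\log N)$ for every fixed $n$ and $a$. When $P(w)>\eta/N$, the second part has mean $O(N^{-a\kappa})$.

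Given $\varepsilon>0$, choose $a$ and $n$ large. Markov's inequality and a union bound show that the maximum in (9) exceeds $N^\varepsilon$ with probability $O(N^{-2})$. The Borel–Cantelli lemma completes the proof. ∎
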